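# Existence Does Not Control the Risk of the Gaussian MLE – a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a centered Gaussian in $\mathbb R^d$ with unknown covariance, the maximum likelihood estimate (MLE) exists once there are $d$ samples, and its expected Kullback–Leibler (KL) loss is finite once there are $d+2$. We ask how far the second number can be lowered in submodels defined by linear equations on the precision matrix. For every $d\ge4$, we construct a submodel whose MLE exists almost surely from one sample, yet has infinite risk for all $n<d-\lceil\log_2 d\rceil$. In a variant, under a true parameter of polynomial condition number, the loss is doubly exponential in $d$ with high probability for all $n\le d/2-1$. An unbounded gap between existence and finite risk also occurs in colored graphical models. Conversely, $k+2$ samples give finite risk in every such submodel with fewer than $(k+1)(k+2)/2$ parameters. This number is exact, and our first example reaches it up to an additive logarithm. The example also limits what a bounded optimality gap can imply for stochastic mirror descent with step-size $1/n$.

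## 1 INTRODUCTION

**Models.** A *linear concentration model* is a family of centered Gaussians whose precision matrix $K$ lies in a fixed linear space $L$ of symmetric $d\times d$ matrices (Anderson, 1970). These are the linear subfamilies of the Gaussian covariance family. Setting off-diagonal entries to zero gives graphical models. Also requiring some diagonal entries to be equal, and some off-diagonal entries to be equal, gives colored graphical models (Højsgaard and Lauritzen, 2008).

**Estimators.** A major attraction of these models is that the MLE can exist with $n\ll d$ samples. The smallest $n$ for which it exists almost surely is the *maximum likelihood threshold*. It has been studied for graphs (Buhl, 1993; Gross and Sullivant, 2018; Blekherman and Sinn, 2019; Bernstein et al., 2024), for colored graphs (Uhler, 2012), and for generic $L$ (Bernstein et al., 2023).

**Statistical decision theory.** Le Priol et al. (2021) ask for finite-sample bounds on the expected KL loss of the MLE and of the conjugate maximum a posteriori (MAP), especially when samples are few. For an unconstrained covariance, they show that the risk of the MLE is infinite when $n\le d+1$, and they bound it when $n\ge d+2$. So two samples separate existence from finite risk. This suggests that their threshold could be lowered in any submodel where existence is cheap:

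$$\boxed{\textit{If the MLE exists with few samples, is its risk finite with a few more?}}\tag{$\star$}$$

The results we know do not settle $(\star)$. Local analyses give high-probability bounds after a burn-in (Kakade et al., 2010; Ostrovskii and Bach, 2021). The Gaussian results of Hendrikx (2024), Sellke and Yin (2025) and Sarkar et al. (2026) concern unconstrained covariances. We know of no earlier linear concentration model in which the two thresholds were shown to differ by more than two.

**Optimization.** The MLE is also stochastic mirror descent (SMD) with step-size $1/n$. Among the noise assumptions reviewed by Le Priol et al. (2021, Table 1), only the bounded optimality gap of D'Orazio et al. (2021) accommodates the logarithmic barrier. It comes without a guarantee on function values for this step-size, and one may ask whether such a guarantee can be added.

**Contributions.** We answer $(\star)$ in the negative, by nearly the largest possible margin.

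- For $d\ge4$, we construct a model whose MLE exists from one sample and has infinite risk for all $n<d-\lceil\log_2d\rceil$. We also construct one in which the typical loss is doubly exponential (§4.1).
- We give colored graphical models on $O(n\log n)$ vertices whose MLE exists from one sample and has infinite risk with $n$ samples (§4.2).
- We determine exactly the largest number of samples that a linear concentration model with $p$ parameters can need for finite risk (§5).
- We show that, for SMD with step-size $1/n$, a finite optimality gap does not give finite expected suboptimality after any dimension-free number of steps (§6).

**Notation.** The data $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $X$, and $S_n=X^\top X$. We write $p=\dim L$, and $L_+$ for the positive semidefinite matrices in $L$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Under $\mathbb P$, the samples are i.i.d. from the true distribution. Under $\mathbb P_0$, they are i.i.d. $\mathcal N(0,I)$, whether or not $I\in L$.

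## 2 TECHNICAL BACKGROUND

We always assume that $L$ contains a positive definite matrix. The model is then a regular exponential family with natural parameter $K\in L$, $K\succ0$, and log-partition function $A(K)=-\frac12\log\det K$.

**The Loss.** Let $K^*\in L$ be the true parameter and $\Sigma^*=(K^*)^{-1}$. The log-likelihood suboptimality of $K$ is

$$\ell(K)=\mathrm{KL}\big(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,K^{-1})\big)=\tfrac12\big(\operatorname{tr}(K\Sigma^*)-d-\log\det(K\Sigma^*)\big).$$

**The MLE** $\hat K_n$ minimizes $\operatorname{tr}(KS_n)/n-\log\det K$ over the positive definite matrices of $L$. Define

$$\delta(S)=\min\{\operatorname{tr}(KS):K\in L_+,\ \operatorname{tr}K=1\},\qquad\delta_n=\delta(S_n).$$

The MLE exists if and only if $\delta_n>0$ (see Bernstein et al., 2023, Theorem 2.1). It is then unique, and satisfies the moment matching equations

$$\operatorname{tr}(K\hat K_n^{-1})=\operatorname{tr}(KS_n)/n\qquad\text{for all }K\in L.\tag{1}$$

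We write $\ell_n=\ell(\hat K_n)$, with $\ell_n=+\infty$ when the MLE does not exist. The *risk* is $\mathbb E[\ell_n]$.

**From Existence to Risk.** The quantity that decides existence also measures the loss. The next lemma is proved in App. A.

**Lemma 1 (Reduction).** *Every $K\succ0$ satisfies*

$$\ell(K)\ge\frac{\operatorname{tr}K}{4\|K^*\|}-\frac d2.\tag{2}$$

*If $\delta_n>0$, then*

$$\frac n{\delta_n}\le\operatorname{tr}\hat K_n\le\frac{nd}{\delta_n},\qquad\ell_n\le\frac{nd\,\|\Sigma^*\|}{2\delta_n}+\frac{\operatorname{tr}(K^*S_n)}{2n}-d.\tag{3}$$

*Moreover, there are $c,C>0$, depending on $K^*$ and $n$, such that for all $\varepsilon>0$,*

$$c\,\mathbb P_0(\delta_n\le\varepsilon\|K^*\|)\le\mathbb P(\delta_n\le\varepsilon)\le C\,\mathbb P_0(\delta_n\le\varepsilon/\|\Sigma^*\|).\tag{4}$$

*In particular, the risk is finite if and only if $\mathbb E_0[1/\delta_n]<\infty$.*

## 3 PROBLEMS FORMULATION

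Since $\delta_n$ increases with $n$, Lemma 1 shows that finite risk persists when samples are added. It also shows that finiteness does not depend on $K^*$. We can therefore attach two numbers to a model:

$$\operatorname{mlt}(L)=\min\{n:\delta_n>0\text{ almost surely}\},\qquad\operatorname{frt}(L)=\min\{n:\mathbb E[\ell_n]<\infty\}.$$

We call the second the *finite risk threshold*. Because $\delta_n\ge\lambda_{\min}(S_n)$, the unconstrained case gives

$$\operatorname{mlt}(L)\le\operatorname{frt}(L)\le d+2.$$

**Problem 1 (Existence versus risk).** *How much can the bound $d+2$ be improved when $\operatorname{mlt}(L)$ is small?*

**Problem 2 (Counting parameters).** *What is the largest finite risk threshold of a model with $p$ parameters?*

Table 1 summarizes the answers. Its second row follows from the closed form of the MLE in decomposable models (Lauritzen, 1996).

*Table 1: Samples needed for existence and for finite risk.*

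| Model | mlt | frt |
|---|---|---|
| Unconstrained covariance | $d$ | $d+2$ |
| Decomposable graph with clique number $\omega$ | $\omega$ | $\omega+2$ |
| Chain of squares (§4.1) | $1$ | between $d-\lceil\log_2d\rceil$ and $d$ |
| Colored graph on $O(n\log n)$ vertices (§4.2) | $1$ | $>n$ |
| Any $L$ with $p<(k+1)(k+2)/2$ (§5) | $\le k$ | $\le k+2$ |

## 4 TWO EXAMPLES

### 4.1 A Chain of Squares

Fix $r,m\ge1$ and let $d=r+m+2$. Label the coordinates $0,u_1,\dots,u_r,v_1,\dots,v_m,w$. Let $L_{r,m}$ be the space of symmetric matrices such that

$$\begin{aligned}K_{0v_1}&=\textstyle\sum_{i=1}^rK_{u_iu_i},\\K_{0v_{j+1}}&=K_{v_jv_j}\qquad(1\le j<m),\\K_{ww}&=K_{v_mv_m},\qquad K_{wa}=0\quad(a\ne w).\end{aligned}\tag{5}$$

This space has dimension $d(d-1)/2-m$. With $b=(r,1,\dots,1)\in\mathbb R^m$ and any $\sigma>0$, it contains the positive definite matrix $K_\sigma$ given by

$$x^\top K_\sigma x=x_0^2/\sigma^2+|x_u|^2+|x_v+x_0b|^2+x_w^2.\tag{6}$$

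All proofs for this subsection are in App. B.

**Theorem 1 (MLE Lower Bound).** *The model $L_{r,m}$ has the following properties.*

*(a) The MLE exists as soon as one sample satisfies $x_0x_w\ne0$. Hence $\operatorname{mlt}(L_{r,m})=1$.*

*(b) For every true parameter and every $n\le r$, there is $c>0$ such that*

$$\mathbb P(\ell_n>t)\ge c\,t^{-n/2^{m+1}}\qquad\text{for all }t\ge1.$$

*In particular, the risk is infinite whenever $n\le\min(r,2^{m+1})$.*

*(c) Suppose $d\ge16$ and $m\ge3$. Take $K^*=K_\sigma$ with $\sigma=d^{-5}$, whose condition number is at most $2d^{11}$. Then, with probability at least $1-3/\sqrt d$,*

$$\ell_n\ge d^{\,2^m}\qquad\text{for all }n\le r.$$

For $d\ge4$, the choice $m=\lceil\log_2d\rceil-1$ gives

$$\operatorname{mlt}(L_{r,m})=1,\qquad\operatorname{frt}(L_{r,m})\ge d-\lceil\log_2d\rceil.\tag{7}$$

This answers Problem 1. Even under the strongest existence assumption, the threshold $d+2$ cannot be improved by more than $\lceil\log_2d\rceil+2$ samples.

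For even $d\ge16$, the choice $r=m=d/2-1$ shows that the failure is not confined to rare events. The MLE exists for every $n\ge1$, but up to $n=d/2-1$ its loss typically exceeds $d^{\,2^{d/2-1}}$.

**Why it works.** Suppose that $K\in L_+$ annihilates one generic sample. The isolated coordinate $w$ forces $K_{ww}=0$, so row $v_m$ vanishes. By (5), row $v_{m-1}$ then vanishes too, and so on until $K=0$. This proves existence.

Quantitatively, each of these steps loses a square root. Suppose that coordinate $0$ of the data has size $\eta$, an event of probability of order $\eta^n$. The $u$-coordinates can then be used to annihilate $n\le r$ samples, at the price of an entry $K_{ww}$ of size only $\eta^{2^{m+1}}$.

Repeated squaring in a semidefinite constraint is a classical device. It appears in Khachiyan's example (see Pataki and Touzov, 2024) and in the error bounds of Sturm (2000). The row-by-row elimination is facial reduction (Borwein and Wolkowicz, 1981). Our construction arranges for one sample to trigger the elimination, while $r$ samples can still be fitted almost exactly.

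**Remark (Weak priors).** The conjugate MAP with prior weight $n_0$, centered at the truth, replaces $(S_n,n)$ by $(S_n+n_0\Sigma^*,\,n+n_0)$. On the event of Theorem 1(c), its loss is at least

$$\frac{n}{16\,d^{11}n_0}-\frac d2\qquad\text{for all }n\le r\text{ and }n_0\ge d^{-2^m}.$$

So existence of the MLE does not make it safe to send $n_0$ to zero. This bound says nothing about priors of weight $n_0\ge1$.

### 4.2 Colored Graphical Models

The equations (5) tie diagonal entries to off-diagonal ones, which colored graphical models do not allow. In those models, $K$ vanishes on non-edges, vertices of the same color have equal diagonal entries, and edges of the same color have equal off-diagonal entries. The gap survives this restriction.

**Theorem 2 (Colored Lower Bound).** *For every $n\ge2$, there is a colored graphical model $L$ on $(3\lceil2\log_2n\rceil+4)\,n$ vertices, with at most two elements in each color class, such that*

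$$\operatorname{mlt}(L)=1\qquad\text{and}\qquad\operatorname{frt}(L)>n.$$

The proof, in App. C, uses the samples themselves to pass information from diagonal to off-diagonal entries.

## 5 A MATCHING UPPER BOUND

We now show that no model has a heavier tail than an unconstrained covariance with the corresponding number of parameters. Proofs for this section are in App. D.

**Theorem 3 (MLE Upper Bound).** *Let $k\ge1$. Let $L$ be a linear concentration model, in any dimension $d$, with $p<(k+1)(k+2)/2$ parameters. For every true parameter and every $n\ge k$, there is $C$ such that*

$$\mathbb P(\ell_n>t)\le C\,t^{-(n-k+1)/2}\qquad\text{for all }t\ge1.$$

*For every $n\ge k+2$,*

$$\mathbb E[\ell_n]\le2^{14}\,d\,(k+3)^5.$$

*The tail exponent is attained by the unconstrained model in dimension $k$.*

The risk bound is crude and does not decay with $n$. Its merit is that it holds uniformly in $L$ and $K^*$, starting from the exact threshold. For $L_{r,m}$ we may take $k=d-2$. The loss in Theorem 1(c) thus falls from doubly exponential to polynomial by the time $n=d$.

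The proof starts from a dimension count in the spirit of Barvinok (1995) and Pataki (1998). If $n(n+1)/2>p$, the matrices $XKX^\top$ with $K\in L$ all satisfy a common linear equation. Rotation invariance turns this equation into a bound on the influence of the last sample. Each further sample then gains a factor $\sqrt\varepsilon$ in $\mathbb P_0(\delta_n\le\varepsilon)$.

**Corollary 1 (Worst-Case Thresholds).** *Let $k(k+1)/2\le p<(k+1)(k+2)/2$. The largest finite risk threshold of a linear concentration model with $p$ parameters is exactly $k+2$. If $k\ge3$, the largest one among the models with $\operatorname{mlt}=1$ is at least $k+1-\lceil\log_2(k+1)\rceil$.*

This answers Problem 2. Both worst cases equal $\sqrt{2p}+O(\log p)$, so existence from one sample saves at most logarithmically many samples in the worst case.

## 6 A CONSEQUENCE FOR OPTIMIZATION

Let $f_x(K)=\frac12x^\top Kx+A(K)$ and $f=\mathbb E[f_x]$, so that $\ell=f-\min f$. Each $f_x$ is $1$-smooth and $1$-strongly convex relative to $A$, and $2A$ is self-concordant.

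Let $\Pi$ be the orthogonal projection onto $L$. SMD with mirror map $\nabla A$ and step-sizes $\gamma_n$ reads

$$\Pi(K_n^{-1})=(1-\gamma_n)\,\Pi(K_{n-1}^{-1})+\gamma_n\,\Pi(x_nx_n^\top).$$

If $\operatorname{mlt}(L)=1$ and $\gamma_n=1/n$, every iterate is almost surely well defined, and $K_n=\hat K_n$ by (1). The *optimality gap* is $\min f-\mathbb E[\min f_x]$.

**Corollary 2 (SMD Lower Bound).** *Consider $L_{r,m}$, with any true parameter, and SMD with $\gamma_n=1/n$.*

*(a) The optimality gap is finite, without batching. For every $n\ge1$, the reversed divergence $\mathrm{KL}(\mathcal N(0,\hat K_n^{-1})\,\|\,\mathcal N(0,\Sigma^*))$ has finite expectation.*

*(b) If $n\le\min(r,2^{m+1})$, every convex combination of the iterates $\hat K_1,\dots,\hat K_n$ has infinite expected suboptimality.*

The proof is in App. E. A guarantee on expected function values for this step-size, based only on relative smoothness, relative strong convexity, self-concordance and a finite gap, must therefore exclude the first $d-O(\log d)$ iterations. Averaging the iterates does not help.

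## 7 CONCLUSION

In linear concentration models, the number of samples needed for the MLE to exist can be one, while the number needed for finite risk is within a logarithm of the universal bound. The number of parameters, in contrast, determines the worst-case finite risk threshold exactly.

Two questions remain. We do not know whether the logarithmic term in (7) is necessary. Also, both of our examples use equalities between entries, and we do not know whether $\operatorname{frt}\le\operatorname{mlt}+2$ holds for all uncolored graphical models.

# Appendix

## A PROOF OF THE REDUCTION

Apply $\lambda-1-\log\lambda\ge\lambda/2-1$ to the eigenvalues of $K\Sigma^*$. This gives $\ell(K)\ge\frac14\operatorname{tr}(K\Sigma^*)-\frac d2$, and (2) follows because $\Sigma^*\succeq I/\|K^*\|$.

Let $K$ attain the minimum defining $\delta_n$. By (1), the positive semidefinite matrix $\hat K_n^{-1/2}K\hat K_n^{-1/2}$ has trace $\delta_n/n$. Hence $K\preceq(\delta_n/n)\hat K_n$, and taking traces gives $\operatorname{tr}\hat K_n\ge n/\delta_n$. Applying (1) to $\hat K_n$ itself gives

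$$nd=\operatorname{tr}(\hat K_nS_n)\ge\delta_n\operatorname{tr}\hat K_n.$$

Comparing the likelihoods of $\hat K_n$ and $K^*$ gives

$$-\log\det(\hat K_n\Sigma^*)\le\operatorname{tr}(K^*S_n)/n-d.$$

Together with $\operatorname{tr}(\hat K_n\Sigma^*)\le\|\Sigma^*\|\,nd/\delta_n$, this proves (3).

Up to constant factors, the density of $\mathcal N(0,\Sigma^*)$ is bounded below by that of $\mathcal N(0,I/\|K^*\|)$ and above by that of $\mathcal N(0,\|\Sigma^*\|I)$. Since $\delta(\lambda S)=\lambda\delta(S)$, we obtain (4). The last claim follows from (2)–(4) and $\mathbb E\operatorname{tr}(K^*S_n)=nd$. ∎

## B PROOFS FOR THE CHAIN OF SQUARES

Throughout this section, $L=L_{r,m}$. We bound $\delta_1$ from below in §B.1, bound $\delta_n$ from above in §B.2, and conclude in §B.3.

### B.1 One Sample Gives Existence

**Lemma 2.** *Suppose $x_0x_w\ne0$, and let $\beta=x_0^2/(16d|x|^2)$. Then*

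$$\delta(xx^\top)\ge\min\big(x_w^2\,\beta^{2^m},\ x_0^2/4\big).$$

*Proof.* Let $K\in L_+$ have trace one, and assume $x^\top Kx<x_w^2\beta^{2^m}$. The coordinate $w$ forms its own diagonal block, so $K_{ww}x_w^2\le x^\top Kx$. Therefore $K_{v_mv_m}=K_{ww}\le\beta^{2^m}$.

Since $K\succeq0$ and $K_{00}\le1$, we have $|K_{0a}|\le\sqrt{K_{aa}}$ for every $a$. Going down the equations (5) gives $K_{v_jv_j}\le\beta^{2^j}$ for all $j$, and then $\sum_iK_{u_iu_i}\le\beta$. Thus

$$1-K_{00}\le(m+2)\beta\le d\beta\le1/16.$$

Write $x=x_0e_0+x'$. Then $x'^\top Kx'\le|x|^2(1-K_{00})\le x_0^2/16$. By the triangle inequality,

$$|K^{1/2}x|\ge|x_0|\sqrt{K_{00}}-|K^{1/2}x'|\ge\frac{\sqrt{15}-1}4\,|x_0|\ge\frac{|x_0|}2.\qquad∎$$

### B.2 Many Samples Can Almost Be Annihilated

Let $n\le r$. Write $\xi,\zeta\in\mathbb R^n$ for the columns $0$ and $w$ of $X$. Write $U\in\mathbb R^{n\times n}$ for the columns $u_1,\dots,u_n$, and $V\in\mathbb R^{n\times m}$ for the columns $v_1,\dots,v_m$.

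**Lemma 3.** *Suppose $U$ is invertible, $|U^{-1}\xi|\le\eta\le1/4$ and $8\eta\|U^{-1}V\|\le1$. Then*

$$\delta_n\le|\zeta|^2(2\eta)^{2^{m+1}}.$$

*Proof.* For $z\in\mathbb R^n$, define $\tau(z)\in\mathbb R^m$ by $\tau_j(z)=|z|^{2^j}$. If $|z|\le2\eta\le1/2$, then $|\tau(z)|\le2|z|^2\le8\eta^2$. So the continuous map

$$z\mapsto-U^{-1}\big(\xi+V\tau(z)\big)$$

sends the closed ball of radius $2\eta$ into itself. By Brouwer's theorem it has a fixed point $z$.

Define $y\in\mathbb R^d$ by $y_0=1$, $y_{u_i}=z_i$ for $i\le n$, and $y_{v_j}=\tau_j(z)$, with all other entries zero. The fixed point equation says that $Xy=0$. Set

$$K=yy^\top+\tau_m(z)^2\,e_we_w^\top.$$

We have $\tau_1=|z|^2$ and $\tau_{j+1}=\tau_j^2$, so $K$ satisfies (5). Moreover, $K\succeq0$, $\operatorname{tr}K\ge1$ and

$$\operatorname{tr}(KS_n)=\tau_m(z)^2|\zeta|^2\le|\zeta|^2(2\eta)^{2^{m+1}}.\qquad∎$$

### B.3 Proof of Theorem 1

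**(a)** This follows from Lemma 2, because $\delta_n\ge\delta(x_ix_i^\top)$ for each $i\le n$.

**(b)** Under $\mathbb P_0$, the event $\{\|U^{-1}\|\le1,\ \|V\|\le1,\ |\zeta|\le1\}$ has positive probability and is independent of $\xi$. For $\eta\le1/8$, the probability that $|\xi|\le\eta$ is at least a constant times $\eta^n$. Lemma 3 then gives

$$\mathbb P_0\big(\delta_n\le(2\eta)^{2^{m+1}}\big)\ge c\,\eta^n\qquad(0<\eta\le1/8).$$

By (2)–(4), the claimed tail bound holds for large $t$. Decreasing $c$ extends it to all $t\ge1$. The tail is not integrable when $n\le2^{m+1}$.

**(c)** Apply §B.2 with $n=r$. By (6), we can write $\xi=\sigma g$ and $V=G-\xi b^\top$, where $g,G,U,\zeta$ have independent standard Gaussian entries. Since $|b|\le d$,

$$\|K^*\|\le\operatorname{tr}K^*\le2d^{10},\qquad\|\Sigma^*\|\le\operatorname{tr}\Sigma^*\le d.$$

A standard Gaussian $r\times r$ matrix satisfies $\mathbb P(\|U^{-1}\|\ge t)\le2.35\sqrt r/t$ (Sankar et al., 2006, Theorem 3.3). Markov's inequality bounds each of $\mathbb P(|g|>d)$ and $\mathbb P(|\zeta|>d)$ by $1/d$. Since $rm\le d^2/4$, Chebyshev's inequality gives $\mathbb P(\|G\|_F>d)\le1/d^2$.

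Hence $\|U^{-1}\|$, $|g|$, $|\zeta|$ and $\|G\|_F$ are all at most $d$, except on an event of probability at most

$$2.35/\sqrt d+2/d+1/d^2\le3/\sqrt d.$$

Outside that event, $|\xi|\le d^{-4}$ and $\|V\|\le2d$. Lemma 3 applies with $\eta=d^{-3}$, because $8\eta\|U^{-1}V\|\le16/d\le1$. For every $n\le r$, it gives

$$\delta_n\le\delta_r\le d^2(2d^{-3})^{2^{m+1}}\le d^{\,2-2^{m+2}}.\tag{8}$$

By (2) and (3),

$$\ell_n\ge\tfrac18d^{\,2^{m+2}-12}-\tfrac d2\ge d^{\,2^m},$$

where the last step uses $2^{m+2}-12\ge2^m+12$ for $m\ge3$. ∎

**Weak priors.** The lower bound on the trace in (3) uses only (1). It therefore holds for the MAP, with $(S_n+n_0\Sigma^*,\,n+n_0)$ in place of $(S_n,n)$. If $n_0\ge d^{-2^m}$, then (8) gives

$$\delta(S_n+n_0\Sigma^*)\le\delta_n+n_0\|\Sigma^*\|\le2n_0d.$$

The remark in §4.1 now follows from (2).

## C PROOF FOR COLORED GRAPHS

Let $m=\lceil2\log_2n\rceil$. For a set $B$ of vertices, $X_B$ denotes the corresponding columns of $X$.

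### C.1 The Model

The vertices are partitioned into:

- a set $O$ of size $2n$;
- sets $T_0,\dots,T_m$ of size $n$, and a copy $T_j'$ of each;
- sets $U_0,\dots,U_{m-1}$ of size $n$.

This makes $(3m+4)n$ vertices. In the *main component* $O\cup T_0\cup\dots\cup T_m$, all pairs are adjacent except those inside $O$. For $j<m$, in the *gadget* $T_j'\cup U_j$, all pairs are adjacent except those inside $T_j'$. There are no other edges, so the vertices of $T_m'$ are isolated.

Each vertex of $T_j$ has the same color as its copy in $T_j'$. Gadget $j$ has $n^2+\binom n2\le2n^2$ edges, so we can fix an injection $\iota_j$ from these edges into the edges between $O$ and $T_{j+1}$. Each gadget edge $e$ has the same color as $\iota_j(e)$. All other color classes are singletons. The resulting space $L$ contains the identity.

### C.2 One Sample Gives Existence

Let $x$ have no zero coordinate, and let $K\in L_+$ satisfy $x^\top Kx=0$, that is, $Kx=0$. If the off-diagonal entries of a row of $K$ vanish, then $Kx=0$ forces its diagonal entry to vanish too.

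This applies to the rows of $T_m'$. By the vertex colors and $K\succeq0$, the rows of $T_m$ vanish. By the edge colors, all off-diagonal entries in gadget $m-1$ vanish, and hence so do its diagonal entries. Therefore the rows of $T_{m-1}$ vanish.

Continuing in this way, the rows of every $T_j$ and of every gadget vanish. The rows of $O$ then have no nonzero off-diagonal entry, so $K=0$. Thus $\delta_1>0$ almost surely.

### C.3 The Risk Is Infinite

Let $\mathcal E$ be the event that $X_{T_0}$ and all $X_{U_j}$ are invertible, and that the following matrices have operator norm at most one:

$$X_{T_0}^{-1},\qquad X_{T_j}\ \ (1\le j\le m),\qquad X_{U_j}^{-1}X_{T_j'}\ \ (j<m),\qquad X_{T_m'}.$$

Under $\mathbb P_0$, this event has positive probability and is independent of $X_O$. Assume that $\mathcal E$ holds and that $\|X_O\|_F\le\rho\le1/16$. For $j<m$, put

$$F_j=\begin{pmatrix}I\\-X_{U_j}^{-1}X_{T_j'}\end{pmatrix},\qquad\text{so that}\qquad X_{T_j'\cup U_j}F_j=0,\quad\|F_j\|^2\le2.$$

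Starting from any $Y_0\in\mathbb R^{T_0\times O}$, define matrices $Y_j\in\mathbb R^{T_j\times O}$ recursively. Let $D_j$ be the diagonal part of $Y_jY_j^\top$. For $j<m$, let $G_j=F_jD_jF_j^\top$. Let $Y_{j+1}$ have the entry $(G_j)_e$ at position $\iota_j(e)$ for each gadget edge $e$, and zeros elsewhere.

Stack $I_O,Y_0,\dots,Y_m$ vertically into a matrix $W$, and set

$$K=WW^\top\oplus G_0\oplus\dots\oplus G_{m-1}\oplus D_m,$$

where the last block is indexed by $T_m'$.

We check that $K\in L_+$. It is positive semidefinite. Its $O\times O$ block is the identity and its $T_j'\times T_j'$ block is $D_j$, so it vanishes on non-edges. Its diagonal on $T_j$ is $D_j$, so the vertex colors are respected. Its $T_{j+1}\times O$ block is $Y_{j+1}$, so the edge colors are respected.

It remains to choose $Y_0$. We have

$$\|Y_{j+1}\|_F\le\|G_j\|_F\le\operatorname{tr}G_j\le2\|Y_j\|_F^2.$$

If $\|Y_0\|_F\le2\rho$, it follows that $2\|Y_j\|_F\le(4\rho)^{2^j}$, and so $\sum_{j\ge1}\|Y_j\|_F\le16\rho^2\le\rho$. Hence the polynomial map

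$$Y_0\mapsto-X_{T_0}^{-1}\Big(X_O+\sum_{j=1}^mX_{T_j}Y_j\Big)$$

sends the closed Frobenius ball of radius $2\rho$ into itself. Take a fixed point, which exists by Brouwer's theorem.

For this choice, the data of the main component annihilate $W$, and the data of gadget $j$ annihilate $G_j$. Only the last block contributes to $\operatorname{tr}(KS_n)$. Since $\operatorname{tr}K\ge1$,

$$\delta_n\le\operatorname{tr}\big(X_{T_m'}D_mX_{T_m'}^\top\big)\le\|Y_m\|_F^2\le(4\rho)^{2^{m+1}}.$$

The matrix $X_O$ has $2n^2$ entries, so this happens with $\mathbb P_0$-probability at least $c\rho^{2n^2}$. Because $2n^2\le2^{m+1}$, we get $\mathbb E_0[1/\delta_n]=\infty$. Lemma 1 concludes the proof of Theorem 2. ∎

## D PROOF OF THE UPPER BOUND

Replacing $x$ by $(K^*)^{1/2}x$ maps the model to another one with the same number of parameters and the same loss. So in §D.1–D.3 we assume $K^*=I$, that is, $\mathbb P=\mathbb P_0$.

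### D.1 Two Small-Ball Estimates

Let $K\succeq0$ have trace one and let $x\sim\mathcal N(0,I)$. For $\lambda>0$,

$$\mathbb E\,e^{-\lambda x^\top Kx}=\det(I+2\lambda K)^{-1/2}\le(2\lambda)^{-1/2}.$$

Markov's inequality with $\lambda=1/(2t)$ gives

$$\mathbb P(x^\top Kx\le t)\le\sqrt{et}.\tag{9}$$

We also need a bound for indefinite forms.

**Lemma 4.** *Let $Q$ be a symmetric $N\times N$ matrix with $\|Q\|=1$, where $N\ge2$. Let $u$ be uniform on the unit sphere. For every $s>0$,*

$$\mathbb P\big(|u^\top Qu|\le2s|Qu|+s^2\big)\le8N^2s.$$

*Proof.* Assume that $Q$ is diagonal, with entries $\lambda_i$ and $|\lambda_1|=1$. Write $u=g/|g|$, with $g$ uniform in the unit ball. Since $|g|\le1$, the event implies

$$|g^\top Qg|\le2s|Qg|+s^2.$$

The volume of the unit ball of $\mathbb R^N$, divided by that of $\mathbb R^{N-1}$, is

$$\int_{-1}^1(1-y^2)^{(N-1)/2}\,dy\ge\frac2{\sqrt N}\Big(1-\frac1N\Big)^{(N-1)/2}\ge\frac1{\sqrt N}.$$

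So if all sections of a set parallel to a given axis have length at most $h$, the set contains $g$ with probability at most $h\sqrt N$.

If $|Qg|\le s$, then $|g_1|\le s$, which has probability at most $2s\sqrt N$. Otherwise, for an index $i$ maximizing $|\lambda_ig_i|$, we have $\lambda_ig_i\ne0$ and

$$|g^\top Qg|\le3s|Qg|\le h|\lambda_ig_i|,\qquad h=3s\sqrt N.$$

This reads $|g_i+c/g_i|\le h$, where $c=\sum_{j\ne i}\lambda_jg_j^2/\lambda_i$ does not depend on $g_i$.

If $c\ge0$, the solutions satisfy $|g_i|\le h$. If $c<0$, they form two intervals, each of length $h$. In both cases the total length is at most $2h$. Summing over $i$, the probability is at most

$$2s\sqrt N+N\cdot2h\sqrt N\le8N^2s.\qquad∎$$

### D.2 The Last Sample Has Bounded Influence

Let $\mathcal B_N(s)$ be the event that some $K\in L_+$ satisfies

$$\operatorname{tr}(KS_{N-1})<s^2\,x_N^\top Kx_N.$$

**Lemma 5.** *If $N(N+1)/2>p$, then $\mathbb P(\mathcal B_N(s)\mid S_N)\le8N^2s$.*

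*Proof.* Let $R$ be a uniform orthogonal $N\times N$ matrix, independent of the $N\times d$ data matrix $X$. The matrix $RX$ has the same law as $X$ and the same value of $S_N$. It therefore suffices to fix $X$ and bound the probability, over $R$, that $RX$ belongs to $\mathcal B_N(s)$.

The space $\{XKX^\top:K\in L\}$ has dimension at most $p<N(N+1)/2$. So there is a symmetric $Q$ with $\|Q\|=1$ and $\operatorname{tr}(QXKX^\top)=0$ for all $K\in L$.

Let $u$ be the last row of $R$, which is uniform on the sphere. Suppose that $K$ witnesses the event for $RX$. Decompose

$$XKX^\top=\sum_l(\alpha_lu+y_l)(\alpha_lu+y_l)^\top,\qquad y_l\perp u,$$

and put $a=\sum_l\alpha_l^2$ and $a'=\sum_l|y_l|^2$. The defining inequality of the event is $a'<s^2a$. The choice of $Q$ gives

$$0=a\,u^\top Qu+2\sum_l\alpha_l\,y_l^\top Qu+\sum_ly_l^\top Qy_l.$$

By the Cauchy–Schwarz inequality, $a|u^\top Qu|\le2\sqrt{aa'}\,|Qu|+a'$. Dividing by $a>0$ gives $|u^\top Qu|\le2s|Qu|+s^2$, and Lemma 4 applies. ∎

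### D.3 Proof of Theorem 3

The assumption on $p$ makes Lemma 5 available for every $N\ge k+1$. We prove by induction that

$$\mathbb P(\delta_n\le\varepsilon)\le\big(64(n+1)^2\sqrt\varepsilon\,\big)^{n-k+1}\qquad(n\ge k,\ \varepsilon>0).\tag{10}$$

Let $M_n$ be the minimizer in the definition of $\delta_n$ that has the least Frobenius norm. It is a measurable function of $S_n$, and so is independent of $x_{n+1}$.

**When $n=k$.** By (9), conditionally on $S_k$, we have $x_{k+1}^\top M_kx_{k+1}>1/16$ with probability at least $1/2$. If also $\delta_k\le\varepsilon$, then $M_k$ witnesses $\mathcal B_{k+1}(4\sqrt\varepsilon)$. Hence

$$\mathbb P(\delta_k\le\varepsilon)\le2\,\mathbb P\big(\mathcal B_{k+1}(4\sqrt\varepsilon)\big)\le64(k+1)^2\sqrt\varepsilon.$$

**When $n\ge k+1$.** Take $s=1/(16n^2)$, so that $\mathbb P(\mathcal B_n(s)\mid S_n)\le1/2$. Since $\delta_n$ is a function of $S_n$,

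$$\mathbb P(\delta_n\le\varepsilon)\le2\,\mathbb P\big(\delta_n\le\varepsilon\text{ and }\mathcal B_n(s)\text{ fails}\big).$$

On the last event, $\delta_{n-1}\le\varepsilon$ and $x_n^\top M_{n-1}x_n\le\delta_{n-1}/s^2\le\varepsilon/s^2$. By independence and (9),

$$\mathbb P(\delta_n\le\varepsilon)\le\frac{2\sqrt{e\varepsilon}}s\,\mathbb P(\delta_{n-1}\le\varepsilon)\le64n^2\sqrt\varepsilon\;\mathbb P(\delta_{n-1}\le\varepsilon).$$

This proves (10).

**Tail bound.** The variable $\operatorname{tr}S_n$ is chi-squared and has an exponential tail. So (3) and (10) give the stated bound on $\mathbb P(\ell_n>t)$.

**Risk bound.** Let $B=2^{12}(k+3)^4$. Then (10) gives $\mathbb P(\delta_{k+2}\le\varepsilon)\le(B\varepsilon)^{3/2}$, and so $\mathbb E[1/\delta_{k+2}]\le3B$.

For $n\ge k+2$, split the sample into $q=\lfloor n/(k+2)\rfloor$ blocks of size $k+2$ and a remainder. Let $\delta^{(1)},\dots,\delta^{(q)}$ be the values of $\delta$ on the blocks. The function $\delta$ is superadditive, so

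$$\frac1{\delta_n}\le\frac1{\sum_i\delta^{(i)}}\le\frac1{q^2}\sum_i\frac1{\delta^{(i)}}.$$

Using (3) and $n/q\le2(k+2)$, we obtain

$$\mathbb E[\ell_n]\le\frac{nd}2\cdot\frac{3B}q\le3Bd(k+2)\le2^{14}d(k+3)^5.$$

**Sharpness.** In the unconstrained model of dimension $k$, we have $\delta_n=\lambda_{\min}(S_n)$. This is at most the squared distance from the first column of $X$ to the span of the others, which is a $\chi^2_{n-k+1}$ variable. Therefore $\mathbb P_0(\delta_n\le\varepsilon)\ge c\,\varepsilon^{(n-k+1)/2}$ for $\varepsilon\le1$. Lemma 1 gives the matching lower bound on the tail of $\ell_n$. ∎

### D.4 Proof of Corollary 1

Appending to a model an independent coordinate with free variance adds one parameter. It replaces $\delta_n$ by the minimum of $\delta_n$ and an almost surely positive variable. So it preserves $\operatorname{mlt}$ and cannot decrease $\operatorname{frt}$.

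Theorem 3 gives $\operatorname{frt}\le k+2$ for every model with $p$ parameters. The unconstrained model in dimension $k$, padded in this way to $p$ parameters, attains the bound.

For $k\ge3$, the model of (7) with $d=k+1$ has fewer than $k(k+1)/2\le p$ parameters. Padding it proves the second claim. ∎

## E PROOF FOR SMD

**(a)** Lemma 2 and the integrability of $\log|g|$ for a nondegenerate Gaussian variable $g$ give $\mathbb E[\log_+(1/\delta_1)]<\infty$. By (3) and the arithmetic–geometric mean inequality,

$$\det\hat K_n\le(\operatorname{tr}\hat K_n/d)^d\le(n/\delta_1)^d.$$

By (1), $\operatorname{tr}(K^*\hat K_n^{-1})=\operatorname{tr}(K^*S_n)/n$, which has mean $d$. Hence the expected reversed divergence equals

$$\tfrac12\,\mathbb E\big[\log\det\hat K_n-\log\det K^*\big]<\infty.$$

We also have $\min f=\frac12(d-\log\det K^*)$ and $\min f_{x_1}=\frac12(d-\log\det\hat K_1)$. So the optimality gap is this same quantity at $n=1$.

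**(b)** For $i\le n$, (3) gives $\operatorname{tr}\hat K_i\ge1/\delta_i\ge1/\delta_n$. Every convex combination $\bar K$ of these iterates therefore satisfies $\operatorname{tr}\bar K\ge1/\delta_n$. By (2),

$$\ell(\bar K)\ge\frac1{4\|K^*\|\,\delta_n}-\frac d2.$$

By Theorem 1(b) and (3), $\mathbb E[1/\delta_n]=\infty$ when $n\le\min(r,2^{m+1})$. ∎
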